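# Convex-concave functions, bilinear forms and extensions of Tsirelson's space

Claude

*Autonomous unpublished manuscript*

Three connected questions are treated below:

(a) How discontinuous can a convex-concave function be if it is continuous along two axes?

(b) For which pairs of Banach spaces do all extensions split?

(c) How much of the lifting property of $\ell_1$ can survive in a reflexive space?

Ad (a). Altman ([2], section 8) studies convex-concave functions $f(x,u)$ on a product $X\times U$ of linear spaces, with and without a topology. In the proof of his saddle-point criterion ([2], Theorem 15), continuity enters only through the two *traces* $f(\cdot,u_0)$ and $f(x_0,\cdot)$. In finite dimensions a finite convex-concave function is always continuous ([17], Theorem 35.1). In infinite dimensions continuous traces cannot force this, since any bilinear form in $x-x_0$ and $u-u_0$ may be added to $f$ without affecting the traces or the saddle-point. We ask whether this is the only way in which continuity can fail. If it is, we say that $(X,U)$ has the *decomposition property*. We have not found this question in the literature.

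Ad (b). One writes $\operatorname{Ext}(U,Y)=0$ if $Y$ is complemented in every Banach space which contains it with quotient isomorphic to $U$. Enflo, Lindenstrauss and Pisier [10] showed that $\operatorname{Ext}(\ell_2,\ell_2)\neq0$, and Kalton and Peck [13] gave an explicit example. Local arguments carry this over to most pairs of classical spaces and to all pairs of infinite-dimensional superreflexive spaces (see [4], [5]). In Hilbert spaces, splitting is restored after composition with an operator of a Schatten class [6].

The classical positive results are those of Sobczyk, Lindenstrauss and Johnson–Zippin (see [5]). In each of them $U$ is an $\mathcal L_1$-space or $Y$ is an $\mathcal L_\infty$-space. Kalton and Pełczyński [14] studied the equation $\operatorname{Ext}(U,\ell_2)=0$ and showed that it fails if $U$ contains the spaces $\ell_\infty^n$ uniformly. It holds, by Grothendieck's theorem, for the quotient of $\ell_1$ by Bourgain's uncomplemented copy of $\ell_1$ [3]. In every positive result known to us for two infinite-dimensional spaces, at least one of them is non-reflexive.

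Ad (c). Tsirelson's space $T$ ([18], [11]) is reflexive and has an unconditional basis. Nevertheless, any $n$ disjointly supported vectors situated beyond the $n$-th coordinate behave as they would in $\ell_1$, up to a fixed constant ([12], [7]). We call this condition (T); it is stated precisely in section 3.

Our main result is that *$(X,U)$ has the decomposition property whenever $U$ satisfies* (T) *and $X$ either is superreflexive or satisfies* (T). Consequently,

$$\operatorname{Ext}(T,Y)=\operatorname{Ext}(Y,T^*)=0\ \text{ for every superreflexive }Y,\qquad \operatorname{Ext}(T,T^*)=0 .$$

As far as we know, these are the first pairs of infinite-dimensional reflexive spaces for which all Banach space extensions split. We do not characterize all pairs with the decomposition property.

Section 1 states the problem. Section 2 shows that for Banach spaces the decomposition property is equivalent to $\operatorname{Ext}(U,X^*)=0$, and it settles the case of spaces without topology. Sections 3 and 4 contain the estimates, of which Lemmas 4 and 5 are the principal new ones. The main theorem is proved in section 5. Section 6 shows that the rate in condition (T) cannot be replaced by an arbitrary one.

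All spaces are real. Operators are bounded and linear, whereas linear functionals and bilinear forms need not be continuous. The continuous dual of $X$ is denoted by $X^*$. The results which we quote are collected in the Appendix.

## 1. Decomposition problem

Let $X$ and $U$ be normed spaces. A function $f\colon X\times U\to\mathbb R$ is *convex-concave* if it is convex in $x$ and concave in $u$. We place the distinguished point at the origin.

**Definition.** The pair $(X,U)$ has the *decomposition property* if, for every convex-concave $f$ whose traces $f(\cdot,0)$ and $f(0,\cdot)$ are continuous at $0$, there is a bilinear form $B$ such that $f-B$ is continuous on $X\times U$.

**LEMMA 1.** *A convex-concave function which is bounded near one point is continuous everywhere.*

Proof. We may suppose that $f$ is bounded on a product $V\times W$ of balls about the origin. Let $z\in X$ and choose $t\geqslant1$ with $z/t\in V$. Since
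$$f(z,u)\geqslant tf(z/t,u)-(t-1)f(0,u),$$
the function $f(z,\cdot)$ is bounded below on $W$. It is also bounded above there, because $f(z,u)\leqslant 2f(z,0)-f(z,-u)$. Now the inequalities
$$2f(z,u)-f(z-x/2,u)\leqslant f(z+x/2,u)\leqslant \tfrac12f(2z,u)+\tfrac12f(x,u)$$
bound $f$ on $(z+V/2)\times W$, first from above and then from below.

Repeating the argument in the second variable, we find that $f$ is bounded near every point. A convex function bounded on a ball is Lipschitzian on the concentric ball of half the radius, with a constant depending only on the bound and the radius. Applying this in each variable, we see that $f$ is locally Lipschitzian. ∎

**Remark 1.** The decomposition can fail. Let $X=U$ be the space of finitely supported sequences with the Euclidean norm. In imitation of [13], put
$$f(x,u)=\sum_i\big[x_iu_i\log(x_i^2+u_i^2)+2x_i^2-2u_i^2\big].$$
The pure second derivatives of $st\log(s^2+t^2)$ have modulus at most $3$, so $f$ is convex-concave. Its traces are $2\|x\|^2$ and $-2\|u\|^2$. If $B$ is bilinear, the mean of $B(x,x)$ over $\delta e_1,\dots,\delta e_m$ equals its mean over the vectors $\delta m^{-1/2}\sum_{i\leqslant m}\pm e_i$. The corresponding means of $f(x,x)$ differ by $\delta^2\log m$. Thus $f-B$ is unbounded near the origin.

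## 2. The general criterion

**Definition.** A *coupling with constant $c$* on $X\times U$ is a pair of real functions $\varphi(x,u)$, $\psi(x,u)$ such that $\varphi$ is linear in $x$, $\psi$ is linear in $u$, and
$$|\varphi(x,u)-\psi(x,u)|\leqslant c\|x\|\|u\|. \tag{1}$$
It is *trivial* if $|B(x,u)-\varphi(x,u)|\leqslant C\|x\|\|u\|$ for some bilinear form $B$ and some constant $C$. By (1), one may equally use $\psi$ here.

Both $\varphi$ and $\psi$ vanish when $x=0$ or $u=0$. The notion is symmetric in the two spaces.

**THEOREM 1.** *For normed spaces $X$ and $U$ the following conditions are equivalent:*

(i) *$(X,U)$ has the decomposition property;*

(ii) *every coupling on $X\times U$ is trivial.*

*If $U$ is complete, they are also equivalent to each of the following:*

(iii) *whenever $\pi$ is an operator from a Banach space $E$ onto $U$, every operator from $\ker\pi$ into $X^*$ extends to $E$;*

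(iv) $\operatorname{Ext}(U,X^*)=0$.

The equivalence of (ii)–(iv) is a version of the usual description of extensions by quasi-linear maps ([13], [5]). We include its short proof.

Proof. (ii)⇒(i). After subtracting a constant and rescaling the variables, we have $|f(x,0)|\leqslant1$ and $|f(0,u)|\leqslant1$ on the unit balls. Let $y_u$ be an algebraic subgradient of $f(\cdot,u)$ at $0$, and let $-v_x$ be one of $-f(x,\cdot)$ at $0$. For $\|x\|,\|u\|\leqslant1$,
$$y_u(x)-1\leqslant f(x,u)\leqslant v_x(u)+1 .$$
Hence $D(x,u)=v_x(u)-y_u(x)\geqslant-2$. The four numbers $D(\pm x,\pm u)$ have sum zero. Therefore $|D(x,u)|\leqslant6$ and $|f(x,u)-v_x(u)|\leqslant7$.

It follows that $\varphi(x,u)=\|u\|y_{u/\|u\|}(x)$ and $\psi(x,u)=\|x\|v_{x/\|x\|}(u)$, taken as zero on the axes, form a coupling. Let $B$ and $C$ be as in the definition of triviality. Then $|v_x(u)-B(x,u)|\leqslant C+6$ for $\|x\|\leqslant1$ and $\|u\|=1$, and by linearity also for $\|u\|\leqslant1$. So $f-B$ is bounded near the origin, and Lemma 1 applies.

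(i)⇒(ii). Given a coupling with constant $1$, put
$$f(x,u)=\inf\Big\{\sum_ia_i\big(\psi(x_i,u)+\|x_i\|^2\big)\ :\ x=\sum_ia_ix_i,\ a_i\geqslant0,\ \sum_ia_i=1\Big\},$$
the sums being finite. Since $\psi(x,u)+\|x\|^2\geqslant\varphi(x,u)-\|u\|^2$, we have
$$\varphi(x,u)-\|u\|^2\leqslant f(x,u)\leqslant\psi(x,u)+\|x\|^2. \tag{2}$$
The function $f$ is convex in $x$ by construction, and concave in $u$ as an infimum of affine functions. By (2) it is finite, the origin is a saddle-point, and the traces are continuous at $0$.

If $f-B$ is continuous, then $\varphi-B$ is bounded on a product of balls of some radius $\delta$. By linearity in $x$, we get $|\varphi-B|\leqslant M\|x\|$ for all $x$ and all $\|u\|\leqslant\delta$. Then $|\psi-B|\leqslant(M+\delta)\|x\|$ on the same set, and linearity in $u$ shows that the coupling is trivial.

(ii)⇒(iii). Let $R\colon\ker\pi\to X^*$ have norm at most $1$. Choose a linear right inverse $\lambda$ of $\pi$, and a right inverse $\rho$, not necessarily linear, with $\|\rho u\|\leqslant M\|u\|$. Extend each functional $e\mapsto(Re)(x)$ to $h_x\in E^*$ with $\|h_x\|\leqslant\|x\|$. The functions
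$$\varphi(x,u)=\big(R(\rho u-\lambda u)\big)(x),\qquad\psi(x,u)=-h_x(\lambda u)$$
differ by $h_x(\rho u)$, so they form a coupling. With the corresponding $B$, the expression
$$\big(R(e-\lambda\pi e)\big)(x)-B(x,\pi e)=h_x(e)+\psi(x,\pi e)-B(x,\pi e)$$
is a bounded bilinear form on $X\times E$. It defines an extension of $R$.

(iii)⇒(iv). Extend the identity of $X^*$.

(iv)⇒(ii). Let $E$ consist of the pairs $(y,u)$, with $y$ a linear functional on $X$ and $u\in U$, for which the norm
$$\|(y,u)\|=\|u\|+\sup_{x\neq0}|y(x)-\psi(x,u)|/\|x\|$$
is finite. The map $(y,u)\mapsto u$ has kernel $X^*$. It is open onto $U$, since $\|(\varphi(\cdot,u),u)\|\leqslant(1+c)\|u\|$. As the kernel and the quotient are complete, so is $E$. By (iv) there is an operator $u\mapsto(Lu,u)$ from $U$ to $E$. Take $B(x,u)=(Lu)(x)$. ∎

In spaces without a prescribed topology, the answer to our question is always affirmative.

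**COROLLARY 1.** *Let $f$ be a finite convex-concave function on a product $X\times U$ of linear spaces. There are norms on $X$ and $U$ and a bilinear form $B$ such that $f-B$ is continuous.*

Proof. Assume $f(0,0)=0$. Choose Hamel bases $\{a\}$ and $\{b\}$, scaled so that $f(\pm a,0)\leqslant1$ and $f(0,\pm b)\geqslant-1$, and take the associated $\ell_1$-norms. By convexity the traces are bounded on the unit balls, hence continuous at $0$. Given a coupling, put
$$B(x,u)=\sum_bu(b)\varphi(x,b), \tag{3}$$
where the $u(b)$ are the coordinates of $u$. Then $|B-\psi|\leqslant c\|x\|\sum_b|u(b)|$, so (ii) holds. ∎

A *system* $\mathcal S$ is a finite family of *terms* $(x_\alpha,u_\alpha)\in X\times U$. Put
$$|\mathcal S|=\sum_\alpha\|x_\alpha\|\|u_\alpha\|,\qquad\varphi(\mathcal S)=\sum_\alpha\varphi(x_\alpha,u_\alpha).$$
We call $\mathcal S$ a *relation* if $\sum_\alpha x_\alpha\otimes u_\alpha=0$. The next lemma is a separation criterion of the Mazur–Orlicz type ([15], [2]).

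**LEMMA 2.** *Let $X'\subset X$ and $U'\subset U$ be dense linear subspaces. If a coupling satisfies $|\varphi(\mathcal S)|\leqslant C|\mathcal S|$ for all relations $\mathcal S$ in $X'\times U'$, then it is trivial on $X\times U$.*

Proof. For $z\in X'\otimes U'$, let $P(z)$ be the infimum of $\varphi(\mathcal S)+C|\mathcal S|$ over the systems with tensor sum $z$. The functional $P$ is subadditive and positively homogeneous. It is finite because $P(0)=0$. Choose a linear $B\leqslant P$. Evaluating at $\pm x\otimes u$, we obtain $|B-\varphi|\leqslant C\|x\|\|u\|$ on $X'\times U'$.

For $x\in X'$, extend the bounded functional $B(x,\cdot)-\psi(x,\cdot)$ from $U'$ to $h_x\in U^*$. Put $\bar B(x,u)=\psi(x,u)+h_x(u)$. By (1), the functional
$$\bar B(sx+tx',\cdot)-s\bar B(x,\cdot)-t\bar B(x',\cdot)$$
is bounded. It vanishes on $U'$, hence everywhere. So $\bar B$ is bilinear and the coupling is trivial on $X'\times U$. Now repeat this step in the other variable. ∎

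## 3. Assumptions

Let $U$ be a Banach space with a normalized $1$-unconditional basis $(e_j)_{j\geqslant1}$. We write $u(j)$ for the coordinates of $u$, $u_J$ for its restriction to a set $J$, and $U_{00}$ for the subspace of finitely supported vectors. Intervals are intervals of integers.

We say that $U$ *satisfies* (T) if there is a constant $A$ such that, for every $n$,
$$\sum_k\|u_k\|\leqslant A\Big\|\sum_ku_k\Big\| \tag{4}$$
for any family of at most $n$ vectors with disjoint supports contained in $[n,\infty)$. Tsirelson's space satisfies (T) (see Appendix). Throughout sections 3 and 4, $U$ satisfies (T).

Put $\tau(0)=1$ and $\tau(k+1)=2^{\tau(k)}$. Call a sequence $(d_n)$ of non-negative integers *moderate* if $d_n\leqslant\tau(rn)$ for some integer $r$ and all $n\geqslant1$. Sums and products of moderate sequences are moderate, and so is $(5^{d_n})$. The following self-improvement of (T) is familiar in the case of $T$ (see [8]).

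**LEMMA 3.** (a) *If $(d_n)$ is moderate, then* (4) *holds, with another constant independent of $n$, for any family of at most $d_n$ vectors with disjoint supports in $[n,\infty)$.*

(b) *For each $p>1$ there is $C_p$ such that $\sum_k\|u_k\|^p\leqslant C_p\|\sum_ku_k\|^p$ for all finite disjointly supported families.*

Proof. (a) Call a function $g$ *admissible* if the assertion holds for $d_n=g(n)$, with some constant $A_g$. Dividing a family into $r$ groups shows that $n\mapsto rn$ is admissible, with constant $rA$.

Let $g$ be admissible, with $g(n)>n$. Put $n_0=n$ and $n_i=g(n_{i-1})$. Consider at most $n_{rn}$ disjoint vectors $u_k$ supported in $[n,\infty)$, with sum $u$. Let $I_i=[n_{i-1},n_i)$ for $1\leqslant i<rn$, and $I_{rn}=[n_{rn-1},\infty)$. At most $g(n_{i-1})$ of the $u_k$ have a non-zero restriction to $I_i$. Hence
$$\sum_k\|u_k\|\leqslant\sum_i\sum_k\|(u_k)_{I_i}\|\leqslant A_g\sum_i\|u_{I_i}\|\leqslant rAA_g\|u\|.$$
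Thus $n\mapsto n_{rn}$ is admissible. The choice $g(n)=2n$, $r=1$ shows that $2^n$ is admissible. The choice $g(n)=2^n$ then shows that $\tau(rn)$ is admissible.

(b) Given $m$ disjoint vectors with sum $u$, let $n=\lceil\log_2m\rceil+1$. Treating $[1,n)$ and $[n,\infty)$ separately and using the admissibility of $2^n$, we get $\sum_k\|u_k\|\leqslant C\log(m+1)\|u\|$. Therefore the $m$-th largest norm in any disjoint family is at most $Cm^{-1}\log(m+1)$ times the norm of the sum of the family. These bounds are $p$-summable. ∎

## 4. Triangular relations

We begin with a redistribution lemma. It is essential that its estimate holds term by term.

**LEMMA 4.** *Let $L_1\subset L_2\subset\cdots$ be subspaces of a normed space $L$, and let $Q\colon L\to X$ have norm at most $1$. Suppose that each $x\in Q(L_n)$ has a preimage in $L_n$ of norm at most $2\|x\|$. If $\zeta_n\in L_n$ for $n\leqslant N$ and $Q\sum_n\zeta_n=0$, then there are $\rho_n\in L_n\cap\ker Q$ such that*
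$$\sum_n\rho_n=\sum_n\zeta_n\qquad\text{and}\qquad\|\rho_n\|\leqslant14\|\zeta_n\|\quad\text{for every }n.$$

Proof. We may assume $\zeta_N\neq0$. Put $m_n=\sum_{i\geqslant n}\|\zeta_i\|$, so that $m_{N+1}=0$. Since $\|Q(\zeta_1+\dots+\zeta_n)\|\leqslant m_{n+1}$, there are $\eta_n\in L_n$ with
$$Q\eta_n=Q(\zeta_1+\dots+\zeta_n),\qquad\|\eta_n\|\leqslant2m_{n+1}.$$
In particular $\eta_N=0$. Put $\eta_0=0$. The vectors $r_i=\zeta_i+\eta_{i-1}-\eta_i$ lie in $L_i\cap\ker Q$. Define
$$\rho_n=(m_n^2-m_{n+1}^2)\sum_{i\leqslant n}m_i^{-2}r_i .$$
Changing the order of summation gives $\sum_n\rho_n=\sum_ir_i=\sum_i\zeta_i$. Moreover,
$$\sum_{i\leqslant n}m_i^{-2}r_i=\sum_{i<n}\big[m_i^{-2}\zeta_i+(m_{i+1}^{-2}-m_i^{-2})\eta_i\big]+m_n^{-2}(\zeta_n-\eta_n).$$
The two summands in the bracket have norms at most $m_{i+1}^{-1}-m_i^{-1}$ and $4(m_{i+1}^{-1}-m_i^{-1})$, respectively. The last term has norm at most $2/m_n$. So the whole sum has norm at most $7/m_n$. Finally, $m_n^2-m_{n+1}^2\leqslant2m_n\|\zeta_n\|$. ∎

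In the next two lemmas, $X$ is any normed space and $(\varphi,\psi)$ is a coupling with constant $1$ on $X\times U_{00}$.

**LEMMA 5.** *Let $X_1\subset X_2\subset\cdots$ be subspaces of $X$ whose dimensions form a moderate sequence. There is a constant $C$ such that $|\varphi(\mathcal S)|\leqslant C|\mathcal S|$ for every relation $\mathcal S$ each of whose terms $(x,u)$ satisfies*
$$x\in X_n\quad\text{and}\quad\operatorname{supp}u\subset[n,\infty)\qquad\text{for some }n. \tag{5}$$

Proof. Choose a $\frac12$-net of at most $5^{\dim X_i}$ points in the unit sphere of each $X_i$. Let $N_n$ be the union of the first $n$ of these nets. Put $L_n=\ell_1(N_n)$ and $L=\bigcup_nL_n$, and define $Q\xi=\sum_a\xi(a)a$. Then $Q(L_n)=X_n$, and the hypothesis of Lemma 4 holds (see Appendix).

The bilinear form $\beta(\xi,u)=\sum_a\xi(a)\psi(a,u)$ on $L\times U_{00}$ satisfies, by (1),
$$|\beta(\xi,u)-\varphi(Q\xi,u)|\leqslant\|\xi\|\|u\|. \tag{6}$$

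For each term $(x_\alpha,u_\alpha)$ of $\mathcal S$, fix an index $n(\alpha)$ as in (5). Choose $\xi_\alpha\in L_{n(\alpha)}$ with $Q\xi_\alpha=x_\alpha$ and $\|\xi_\alpha\|\leqslant2\|x_\alpha\|$. Put
$$\zeta_{nj}=\sum_{n(\alpha)=n}u_\alpha(j)\xi_\alpha\in L_n,\qquad w_n=\sum_j\|\zeta_{nj}\|e_j .$$
The vector $w_n$ is supported in $[n,\infty)$, and by unconditionality
$$\sum_n\|w_n\|\leqslant2|\mathcal S|. \tag{7}$$

Since $\mathcal S$ is a relation, $Q\sum_n\zeta_{nj}=0$ for each $j$. Lemma 4, applied for each $j$ separately, yields $\rho_{nj}\in K_n=L_n\cap\ker Q$ with $\|\rho_{nj}\|\leqslant14w_n(j)$ and
$$\sum_\alpha\beta(\xi_\alpha,u_\alpha)=\sum_{n,j}\beta(\zeta_{nj},e_j)=\sum_{n,j}\beta(\rho_{nj},e_j). \tag{8}$$

Fix $n$ with $K_n\neq\{0\}$. Let $M_n$ be a $\frac12$-net of at most $5^{\dim L_n}$ points in the unit sphere of $K_n$. Assign to each $j$ a point $\sigma\in M_n$ at which $|\beta(\sigma,e_j)|$ is greatest, and let $E(\sigma)$ be the set of indices assigned to $\sigma$. For $j\in E(\sigma)$,
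$$|\beta(\rho_{nj},e_j)|\leqslant28\,w_n(j)\,|\beta(\sigma,e_j)|.$$
As $Q\sigma=0$, inequality (6) gives, for suitable signs,
$$\sum_{j\in E(\sigma)}w_n(j)|\beta(\sigma,e_j)|=\beta\Big(\sigma,\sum_{j\in E(\sigma)}\pm w_n(j)e_j\Big)\leqslant\|(w_n)_{E(\sigma)}\|.$$

The sets $E(\sigma)$ are disjoint, and their number is bounded by the moderate sequence $5^{\dim L_n}$. By Lemma 3(a),
$$\sum_j|\beta(\rho_{nj},e_j)|\leqslant28A'\|w_n\|$$
with $A'$ independent of $n$. Together with (6)–(8), this gives $|\varphi(\mathcal S)|\leqslant(2+56A')|\mathcal S|$. ∎

General terms are reduced to triangular ones by the bisection argument of Christ and Kiselev [9].

**LEMMA 6.** *Let $1<q<\infty$. Let $x_0=0,x_1,\dots,x_m\in X$ satisfy*
$$\sum_{k=1}^{l}\|x_{n_k}-x_{n_{k-1}}\|^q\leqslant V^q\quad\text{whenever }0\leqslant n_0<\dots<n_l\leqslant m, \tag{9}$$
*and let $\operatorname{supp}u\subset[1,m]$. Write $x_I=x_b-x_a$ for $I=(a,b]$. Then there is a system $\mathcal S$ with tensor sum $x_m\otimes u$ such that*
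$$|\mathcal S|\leqslant CV\|u\|,\qquad|\varphi(\mathcal S)-\varphi(x_m,u)|\leqslant CV\|u\|,$$
*where $C$ depends only on $q$ and $A$. Each term of $\mathcal S$ has the form $(x_I,u_J)$ with non-empty intervals $I,J\subset[1,m]$ such that $I$ precedes $J$, or $J$ precedes $I$, or $I=J$ is a single point.*

Proof. We may assume $V>0$ and $u\neq0$. Choose $p>1$ with $\theta=1/p+1/q>1$. For an interval $I\subset[1,m]$ put
$$\omega(I)=V^{-q}\sup\sum_k\|x_{I_k}\|^q+\|u\|^{-p}\sup\sum_k\|u_{I_k}\|^p,$$
both suprema being taken over the partitions of $I$ into intervals. The function $\omega$ is superadditive. By (9) and Lemma 3(b), $\omega([1,m])\leqslant1+C_p$.

Given a non-empty $I$, let $j$ be its first point for which $\omega(I\cap[1,j])\geqslant\omega(I)/2$. Then $I$ splits into consecutive intervals $I'$, $\{j\}$, $I''$ with $\omega(I'),\omega(I'')\leqslant\omega(I)/2$.

Replace the term $(x_I,u_I)$ by the nine terms obtained by splitting both entries in this way, and discard those which involve an empty interval. The tensor sum is unchanged, and the products of norms of the new terms add up to at most $9V\|u\|\omega(I)^\theta$. By (1),
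$$\Big|\varphi\Big(x,\sum_ku_k\Big)-\sum_k\varphi(x,u_k)\Big|\leqslant2\|x\|\sum_k\|u_k\|,$$
so the value of $\varphi$ changes by at most $6V\|u\|\omega(I)^\theta$. All the new terms have the required form, except possibly $(x_{I'},u_{I'})$ and $(x_{I''},u_{I''})$.

Start from $I=[1,m]$ and repeat the step on $I'$ and $I''$. The process terminates, because the intervals become shorter. At depth $t$ there are at most $2^t$ intervals, each with $\omega\leqslant2^{-t}(1+C_p)$. Since $\sum_t2^{t(1-\theta)}<\infty$, both estimates follow. ∎

## 5. The decomposition theorem

**THEOREM 2.** *Let $U$ satisfy* (T), *and let $X$ be a Banach space which is superreflexive or satisfies* (T). *Then every convex-concave function on $X\times U$ whose traces are continuous at $0$ is the sum of a bilinear form and a continuous function.*

Proof. Let $(\varphi,\psi)$ be a coupling with constant $1$. By Theorem 1 and Lemma 2, it suffices to prove
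$$|\varphi(\mathcal S)|\leqslant C|\mathcal S| \tag{10}$$
for all relations in a product of dense subspaces. Below, $C$ denotes various constants independent of $\mathcal S$.

*Case 1: $X$ satisfies* (T). Let $\mathcal S$ be a relation in $X_{00}\times U_{00}$. For each term $(x,u)$, the truncations $x_n=x_{[1,n]}$ satisfy (9) with $q=2$ and $V=C\|x\|$, by Lemma 3(b). Apply Lemma 6 to every term, with $m$ beyond all the supports. We obtain a relation $\mathcal S'$ with
$$|\mathcal S'|\leqslant C|\mathcal S|,\qquad|\varphi(\mathcal S')-\varphi(\mathcal S)|\leqslant C|\mathcal S|. \tag{11}$$

Regard tensors as matrices indexed by $(i,j)$. The terms in which $J$ precedes $I$ are supported in $\{i>j\}$, and all other terms in $\{i\leqslant j\}$. Hence each of these two groups is itself a relation. Lemma 5 applies to the second group, with $X_n$ the span of the first $n$ basis vectors. It applies to the first group after interchanging $X$ with $U$ and $\varphi$ with $\psi$. In view of (1) and (11), this proves (10).

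*Case 2: $X$ is superreflexive.* We work on $X\times U_{00}$. By Pisier's theorem we may suppose that the norm of $X$ was chosen so that
$$\Big\|\frac{x+y}2\Big\|^q+\gamma\|x-y\|^q\leqslant\frac{\|x\|^q+\|y\|^q}2 \tag{12}$$
for some $q\geqslant2$ and $\gamma>0$. Subtracting the bilinear form $\sum_ju(j)\varphi(x,e_j)$ from both functions, we may also suppose that
$$\varphi(x,e_j)=0\quad\text{for all }x\text{ and }j. \tag{13}$$
Then $|\psi(x,e_j)|\leqslant\|x\|$. It follows from (1) that $\varphi(\cdot,u)\in X^*$ for each $u\in U_{00}$.

*Step 1.* We construct finite-dimensional subspaces $\{0\}=X_0\subset X_1\subset\cdots$ and closed subspaces $X=Z_0\supset Z_1\supset\cdots$ of finite codimension such that
$$\|x\|\leqslant2\|x+z\|\qquad(x\in X_{n-1},\ z\in Z_n), \tag{14}$$
$$|\varphi(z,u)|\leqslant3\|z\|\|u\|\qquad(z\in Z_n,\ \operatorname{supp}u\subset[1,n]), \tag{15}$$
and such that for every $x\in X$ there is $x_n\in X_n$ with
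$$x-x_n\in Z_n,\qquad\|x_n\|\leqslant(1+2^{-n})\operatorname{dist}(x,Z_n). \tag{16}$$

Suppose that $X_{n-1}$ and $Z_{n-1}$ are given. Take $\frac12$-nets $\{a\}$ and $\{b\}$ in the unit spheres of $X_{n-1}$ and $\operatorname{span}(e_1,\dots,e_n)$, respectively. Choose a norming functional $a^*\in X^*$ for each $a$. Let $Z_n$ be the intersection of $Z_{n-1}$ with the kernels of all the $a^*$ and all the $\varphi(\cdot,b)$. The functionals $a^*$ give (14). For $z\in Z_n$ we have $|\psi(z,b)|\leqslant\|z\|$. Hence $|\psi(z,u)|\leqslant2\|z\|\|u\|$ on $\operatorname{span}(e_1,\dots,e_n)$, which gives (15).

Next take a $2^{-n-1}$-net in the unit sphere of $X/Z_n$. By reflexivity, its points lift to unit vectors of $X$. Let $X_n$ be spanned by these vectors and $X_{n-1}$. The absolutely convex hull of the net contains the ball of radius $1-2^{-n-1}$, so (16) holds.

Put $D_n=\max(n+1,\dim X_n,\operatorname{codim}Z_n)$. With nets of the sizes given in the Appendix,
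$$\operatorname{codim}Z_n\leqslant D_{n-1}+2\cdot5^{D_{n-1}},\qquad\dim X_n\leqslant D_{n-1}+2^{(n+3)\operatorname{codim}Z_n}.$$
Thus $D_n$ is bounded by a fixed number of iterations of $t\mapsto2^t$ applied to $D_{n-1}$. Consequently $(\dim X_n)$ is moderate.

*Step 2.* We show that the vectors in (16), with $x_0=0$, satisfy (9) with $V=C\|x\|$. Let $\|x\|=1$ and $\delta_n=\operatorname{dist}(x,Z_n)$. Then $0=\delta_0\leqslant\delta_1\leqslant\dots\leqslant1$ and $\|x_n\|^q\leqslant\delta_n^q+2^{q-n}$. For $a<b$, the midpoint of $x_a$ and $x_b$ lies in $x+Z_a$, so its norm is at least $\delta_a$. By (12),
$$\gamma\|x_b-x_a\|^q\leqslant\tfrac12(\delta_b^q-\delta_a^q)+2^{q-a}.$$
Along any increasing sequence of indices, the right-hand sides add up to at most $\frac12+2^{q+1}$.

*Step 3.* Let $\mathcal S$ be a relation in $X\times U_{00}$, with all second entries supported in $[1,m]$. Split each term $(x,u)$ into $(x-x_m,u)$ and $(x_m,u)$, and apply Lemma 6 to the latter. We obtain a relation $\mathcal S'$ satisfying (11). Since $x_b-x_a\in X_b\cap Z_a$ for $a<b$, its terms $(x,u)$ can be divided into three groups:

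(I) $x\in X_n$ and $\operatorname{supp}u\subset(n,\infty)$ for some $n$;

(II) $u$ is a multiple of a basis vector;

(III) $x\in Z_n$ and $\operatorname{supp}u\subset[1,n]$ for some $n$.

By (1), (13) and (15), we have $|\varphi(x,u)|\leqslant3\|x\|\|u\|$ for each term in groups (II) and (III). It remains to estimate group (I).

Let $a_j$, $b_j$, $c_j$ be the sums of $u(j)x$ over the three groups, respectively. Then
$$a_j\in X_{j-1},\qquad c_j\in Z_j,\qquad a_j+b_j+c_j=0.$$
By (14), $\|a_j\|\leqslant2\|b_j\|$. Each term of group (II) contributes to only one $b_j$, so $\sum_j\|a_j\|\leqslant2|\mathcal S'|$.

Adjoin to group (I) the finitely many non-zero terms $(-a_j,e_j)$. The result is a relation $\mathcal S''$ with $|\mathcal S''|\leqslant3|\mathcal S'|$, and all its terms satisfy (5). By (13), the adjoined terms contribute nothing to $\varphi(\mathcal S'')$. Lemma 5 therefore bounds the contribution of group (I) by $C|\mathcal S'|$. With (11), this proves (10). ∎

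**COROLLARY 2.** *Let $U$ satisfy* (T); *for instance, let $U=T$. Then $\operatorname{Ext}(U,U^*)=0$, and*
$$\operatorname{Ext}(U,Y)=\operatorname{Ext}(Y,U^*)=0$$
*for every superreflexive space $Y$.*

Proof. Apply Theorems 2 and 1 with $X=U$, $X=Y^*$ and $X=Y$. In the last case use the symmetry of condition (ii). ∎

In particular, the equation $\operatorname{Ext}(U,\ell_2)=0$ of [14] has a solution which is infinite-dimensional, is reflexive and has an unconditional basis.

**COROLLARY 3.** (a) *Every operator from a closed subspace of a superreflexive space into $T^*$ extends to the whole space.*

(b) *If $K$ is the kernel of an operator from $\ell_1$ onto $T$, then every operator from $K$ into a Hilbert space is absolutely summing.*

Proof. For (a), note that quotients of superreflexive spaces are superreflexive, and use condition (iii) of Theorem 1 with the spaces interchanged. For (b), extend the operator to $\ell_1$ by condition (iii) and apply Grothendieck's theorem. ∎

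**Remark 2.** Theorem 2 needs some assumption on $X$. Let $R$ be the closed span of the Rademacher functions $r_j$ in $L_1$, and let $X=L_1/R$. By Lemma 3(b), duality and Khintchine's inequality, $r_j\mapsto e_j^*$ defines an operator $R\to T^*$. An extension to $L_1$ would be weakly compact. By the Dunford–Pettis theorem it would send the weakly null sequence $(r_j)$ to a norm null one, which is absurd. So $(X,T)$ fails the decomposition property.

## 6. The rate in condition (T)

Condition (T) specifies how far out $m$ disjoint vectors must lie in order to satisfy (4). We now show that some restriction of this kind is needed.

**THEOREM 3.** *There is a reflexive space $W$ with a normalized $1$-unconditional basis such that:*

(a) *for some constant $A$ and every $m$ there is $n(m)$ such that* (4) *holds for any $m$ vectors with disjoint supports in $[n(m),\infty)$;*

(b) *$(\ell_2,W)$ fails the decomposition property.*

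Proof. Let $s\geqslant2$. Since $T$ is reflexive, there is an interval $I=[s,n]$ for which
$$\Lambda=\max\Big\{\sum_{i\in I}|w(i)|:\ \operatorname{supp}w\subset I,\ \|w\|_T=1\Big\}\geqslant s^2.$$
Let the maximum be attained at $a\geqslant0$, and fix a prime $P=P(s)>25n$.

Choose positive integers $N_i$ such that $N_i\geqslant P(s)$ whenever $2\leqslant s\leqslant i$. Let $W$ be the space of arrays $u(i,t)$, $0\leqslant t<N_i$, with the norm
$$\|u\|=\Big\|\sum_i\Big(\sum_t|u(i,t)|\Big)e_i\Big\|_T.$$
As a $T$-sum of finite-dimensional spaces, $W$ is reflexive. Order its basis lexicographically.

(a) Let $u_1,\dots,u_m$ be disjoint and vanish for $i<(m+1)^m$. Put $w_k(i)=\sum_t|u_k(i,t)|$ and $w=\sum_kw_k$. Round each ratio $w_k(i)/w(i)$ up to a multiple of $1/m$. For each $i$, the rounded ratios have sum at most $2$. The support of $w$ splits into at most $(m+1)^m$ sets $E$ on which all of them are constant. Hence, with $A$ the constant of $T$,
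$$\sum_k\|u_k\|=\sum_k\|w_k\|_T\leqslant2\sum_E\|w_E\|_T\leqslant2A\Big\|\sum_ku_k\Big\|.$$

(b) Fix $s$. Let $\Gamma$ be the set of the $P^2$ functions $g(i)=\lambda i+\mu \pmod P$ on $I$. Two distinct ones agree in at most one point. Let $a_g\in W$ have entry $a(i)$ at $(i,g(i))$ for $i\in I$, and zero elsewhere. Put
$$a_g^*(u)=\Lambda^{-1}\sum_{i\in I}u(i,g(i)).$$
Then $\|a_g\|=a_g^*(a_g)=1$. The graphs of at most $s$ functions from $\Gamma$ have fewer than $s^2$ pairwise intersections. So, for $G\subset\Gamma$ with at most $s$ elements,
$$\sum_{g\in G}|a_g^*(u)|\leqslant\Lambda^{-1}\Big(\sum_{i\in I}\sum_t|u(i,t)|+s^2\|u\|\Big)\leqslant2\|u\|. \tag{17}$$

For $x\in\ell_2(\Gamma)$ and $u\in W$ define
$$\psi(x,u)=\sum_{|x(g)|>\|x\|/\sqrt s}x(g)a_g^*(u),\qquad\varphi(x,u)=\sum_{|a_g^*(u)|>2\|u\|/s}x(g)a_g^*(u).$$
Each sum has fewer than $s$ terms. The terms occurring only in $\psi$ contribute at most $2s^{-1/2}\|x\|\|u\|$, by the Cauchy–Schwarz inequality. Those occurring only in $\varphi$ contribute at most the same amount, by (17). Thus we have a coupling with constant $4/\sqrt s$. Also $|\psi(x,u)|\leqslant2\|x\|\|u\|$.

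Suppose that $|B-\psi|\leqslant\frac12\|x\|\|u\|$ for some bilinear form $B$. Then $B(x,u)=\langle x,Su\rangle$ for an operator $S\colon W\to\ell_2(\Gamma)$ of norm at most $\frac52$. Moreover $\langle e_g,Sa_g\rangle\geqslant\frac12$ for the unit vectors $e_g$ of $\ell_2(\Gamma)$. The orthogonal projection $\Pi$ onto the span of the $Sa_g$ has rank at most $nP$. Therefore
$$\tfrac12P^2\leqslant\sum_g\langle\Pi e_g,Sa_g\rangle\leqslant\tfrac52\sum_g\|\Pi e_g\|\leqslant\tfrac52P\sqrt{nP},$$
which contradicts $P>25n$.

Now take $s=16^k$ and multiply by $\sqrt s/4$. We get couplings $(\varphi_k,\psi_k)$ with constant $1$ on $H_k\times W$, with $H_k$ Euclidean, such that no bilinear form $B$ satisfies $|B-\psi_k|\leqslant\frac18 4^k\|x\|\|u\|$.

Fix a Hamel basis $\{b\}$ of unit vectors in $W$, and subtract from each coupling its form (3). Then $|\varphi_k|$ and $|\psi_k|$ are at most $2\|x\|\sum_b|u(b)|$. So the series
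$$\sum_k2^{-k}\varphi_k(x_k,u),\qquad\sum_k2^{-k}\psi_k(x_k,u)$$
converge for all $x=(x_k)$ in the Hilbert sum of the $H_k$ and all $u\in W$. They define a coupling whose restriction to $H_k\times W$ is $2^{-k}(\varphi_k,\psi_k)$. This coupling is not trivial, and Theorem 1 completes the proof. ∎

## APPENDIX

**Algebraic subgradients** ([2], Theorem 8 and its proof). If $h$ is a finite convex function on a linear space, there is a linear functional $y$ with $h(x)\geqslant h(0)+y(x)$ for all $x$.

**Nets.** Let $0<\varepsilon<1$. By comparison of volumes, the unit sphere of a $d$-dimensional normed space contains an $\varepsilon$-net $N$ of at most $(1+2/\varepsilon)^d$ points. Every linear functional $h$ satisfies $(1-\varepsilon)\|h\|\leqslant\max_{a\in N}|h(a)|$. Hence the absolutely convex hull of $N$ contains the ball of radius $1-\varepsilon$.

**Superreflexive spaces.** These are the Banach spaces which admit an equivalent uniformly convex norm. They are reflexive, and their duals and quotients are superreflexive. By Pisier's theorem [16], each has an equivalent norm satisfying (12) for some $q\in[2,\infty)$ and $\gamma>0$.

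**Tsirelson's space** ([18], [11]). The space $T$ is the completion of the finitely supported sequences in the norm determined by
$$\|u\|=\max\Big\{\max_j|u(j)|,\ \tfrac12\sup\sum_{k=1}^n\|u_{E_k}\|\Big\}.$$
The supremum is taken over all $n$ and all successive finite sets $E_1<\dots<E_n$ in $[n,\infty)$. The space is reflexive, and its unit vectors form a normalized $1$-unconditional basis. Its dual $T^*$ is the space originally constructed by Tsirelson. By the theorem of Casazza and Odell ([7]; see also [8], Chapter V), allowing arbitrary pairwise disjoint sets $E_k\subset[n,\infty)$, in the manner of Johnson [12], gives an equivalent norm. Thus $T$ satisfies (T).

**Two classical theorems** (see [1]). Every operator from $\ell_1$ into a Hilbert space is absolutely summing (Grothendieck). Every weakly compact operator on $L_1$ takes weakly null sequences to norm null sequences (Dunford–Pettis).
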